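# Sample Complexity of Degenerate Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(\epsilon,\delta)$ be the sample size beyond which the minimizer of a sample average is $\epsilon$-optimal with probability $1-\delta$. At a nondegenerate interior optimum, $N(\epsilon,\delta)\sim c(\delta)\epsilon^{-1}$. We determine the form of $N$ for all stochastic programs with an analytic, square-integrable cost and a compact subanalytic feasible set. No convexity, uniqueness, growth condition or constraint qualification is assumed. For all but finitely many $\delta$, either $N$ stays bounded as $\epsilon\to0$, or $N(\epsilon,\delta)\sim c(\delta)\epsilon^{-\alpha(\delta)}$. The exponent $\alpha$ is a nonincreasing step function with finitely many values, all rational and in $(0,2)$. Every such list of values occurs. When the optimum is unique, we identify the exponent and the constant for small $\delta$ and show that no method has a better exponent. The main tool is a delta method that needs no differentiability: every quantity defined from the sample average by a first-order formula has a limit law at rational rates.

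## 1 Introduction

A stochastic program seeks the decision of least expected cost in a set $K\subseteq\mathbb R^d$,

$$z^*:=\min_{x\in K}f(x),\qquad f(x):=\mathbb E\,F(x,\omega).\tag{1}$$

The usual method draws independent samples $\omega^1,\dots,\omega^n$ and minimizes over $K$ the sample average

$$f_n(x):=\frac1n\sum_{i=1}^nF(x,\omega^i).\tag{2}$$

Neither minimizer need be unique, and $x_n$ denotes any measurable choice of sample minimizer. Following Armbruster (2007), we measure the difficulty of an individual program by

$$N(\epsilon,\delta):=\min\{n_0:\ \Pr[f(x_n)-z^*\ge\epsilon]\le\delta\text{ for all }n\ge n_0\}.\tag{3}$$

The original definition takes the first $n$ that works. We ask that larger $n$ work too, because a small sample from a discrete distribution can hit the optimum by accident.

Worst-case bounds on $N$ are of order $\epsilon^{-2}$ (Shapiro and Nemirovski, 2005). Armbruster showed that at a unique interior optimum $x^*$ with positive definite Hessian,

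$$N(\epsilon,\delta)\sim c(\delta)\,\epsilon^{-1}\quad(\epsilon\to0),\qquad c(\delta)\sim2\lambda\log\delta^{-1}\quad(\delta\to0),\tag{4}$$

where $\lambda$ is the largest eigenvalue of $\frac12f''(x^*)^{-1}\operatorname{Var}F'(x^*,\omega)$. That paper also notes programs whose complexity does not depend on $\epsilon$, suggests that uniqueness is unnecessary, and proposes the study of further types of program. We find all the types that occur when $F$ is analytic in $x$.

**Motivating Example** Take rationals $2>\alpha_1>\dots>\alpha_J>0$ and write $\alpha_j=2(1-q_j/p_j)$ with integers $0<q_j<p_j$. Let $K=[0,1]^J$, let $\omega$ be a standard normal vector, and let

$$F(x,\omega)=\sum_{j=1}^J\Big(x_j^{p_j}-\frac{p_j}{q_j}\,\omega_jx_j^{q_j}\Big).$$

If $\bar\omega$ is the sample mean, then $f(x_n)-z^*=\sum_j\min(1,\bar\omega_j^+)^{2/\alpha_j}$.

Suppose $n\sim c\,\epsilon^{-\alpha_j}$. The terms after the $j$th are negligible compared with $\epsilon$. Each earlier term is zero with probability $1/2$, and otherwise is much larger than $\epsilon$. So the failure probability tends to $\delta_{j-1}+2^{1-j}\Phi(-\sqrt c)$, where $\delta_j:=1-2^{-j}$ and $\Phi$ is the normal distribution function. Hence

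$$N(\epsilon,\delta)\sim\big[\Phi^{-1}\big(2^{j-1}(\delta-\delta_{j-1})\big)\big]^2\,\epsilon^{-\alpha_j}\qquad(\delta_{j-1}<\delta<\delta_j),\tag{5}$$

and $N$ is bounded for $\delta>\delta_J$. The exponent thus depends on the confidence level, and any finite decreasing list of rationals in $(0,2)$ can occur. We will show that every analytic program behaves in this way.

**Paper Overview** Section 2 gives the general limit theorem (theorem 2) and the classification of $N$ (theorem 4). Section 3 computes the leading exponent and constant at a unique optimum, with matching upper and lower bounds. Section 4 applies the results to nonsmooth convex costs, including two-stage linear programs. Section 5 describes what remains open. The appendix proves the geometric result on which the paper rests, theorem 1.

## 2 Asymptotics

The classical limit theorems for $x_n$ have rate $n^{-1/2}$ and need a nondegeneracy condition (Shapiro, 1989; King and Rockafellar, 1993; Davis et al., 2023). The optimal value has an $n^{-1/2}$ limit law without one (Shapiro, 1991), but this does not determine the size of $f(x_n)-z^*$. Pflug (1995) and Radchenko (2008) obtain other rates from local expansions that are assumed to exist. Upper bounds on rates are given by Banholzer et al. (2022) and Nguyen et al. (2026).

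The closest work is in statistics. Drton (2009) treats likelihood ratios at singular points of semialgebraic models. Watanabe (2009) uses resolution of singularities to obtain limit laws for analytic likelihoods with arbitrary optimal sets. That theory needs the variance of the excess cost to be at most a constant times its mean, and Watanabe (2010) shows by example that its conclusions fail without such a condition. We impose no relation between the variance and the mean.

We call a set *definable* if it is globally subanalytic. These sets are generated, using products, Boolean operations and projections, by the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. A function is definable if its graph is. We use four standard facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. The finite members of a definable family have bounded cardinality.
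- **(D2)** A nonempty definable set satisfies $\dim(\bar X\setminus X)<\dim X$. A definable set with finite fibers over $\mathbb R^m$ has dimension at most $m$.
- **(D3)** A definable set $X$ is a finite union of definable analytic submanifolds. These can be chosen so that a given coordinate is constant or a submersion on each. The closure $\bar X$ has a finite Whitney stratification by definable analytic submanifolds in which $X$ is a union of strata.
- **(D4)** A definable function on $(0,1)$ is analytic for small $t>0$. It either vanishes for all small $t$, or is asymptotic to $At^\rho$ with $A\ne0$ and $\rho\in\mathbb Q$.

**Standing assumption.** The set $K$ is nonempty, compact and definable. There is a bounded open set $U\subset\mathbb C^d$ containing $K$ on which every $F(\cdot,\omega)$ is holomorphic, and real at real points. The function $F$ is measurable, and $\mathbb E\sup_U|F(\cdot,\omega)|^2<\infty$.

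This also covers costs $F(x,\phi(x),\omega)$ with $\phi$ continuous and definable, since we may replace $K$ by the graph of $\phi$. Examples are $\ell_1$ penalties and all continuous semialgebraic programs with finitely many scenarios. In theorems 1 and 2, $F$ may be vector valued.

Regard $F(\cdot,\omega)$ as a random element of the real Hilbert space of square-integrable holomorphic functions on $U$ that are real at real points. Let $H$ be the closure of the range of its covariance operator, so that $F-f\in H$ almost surely. We ignore the trivial case $H=\{0\}$. The central limit theorem in Hilbert space (Ledoux and Talagrand, 1991) gives

$$G_n:=\sqrt n\,(f_n-f)\ \Rightarrow\ G=\sum_i\sigma_iZ_ie_i.\tag{6}$$

Here $(e_i)$ is an orthonormal basis of $H$, every $\sigma_i$ is positive, and the $Z_i$ are independent standard normals. For subsets of $H$, "null" and "almost every" refer to the law of $G$. Nonempty open sets are not null. By Cauchy's estimates, each evaluation functional $g\mapsto\partial^\beta g(x)$ is an analytic function of $x$ in the operator norm.

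A *formula* is an expression in real variables and one symbol $g\in H$. It is built with "and", "or", "not" and quantifiers over real variables from conditions of two kinds:

- $y\in X$, where $X$ is definable;
- $x\in K$ and $\partial^\beta g(x)=y$.

A *sentence* is a formula with no free real variables. For each fixed $g$, a formula describes a definable set.

**Theorem 1.** *For every sentence, the set of $g\in H$ that satisfy it has null boundary.*

When $H$ is finite-dimensional this follows from (D2). In general $H$ is not a definable family. For instance, its members can have arbitrarily many isolated zeros. The proof is in the appendix.

Let $T(t,g)$, for $0<t\le1$ and $g\in H$, be a real function whose graph is given by a formula. By (D4), for each $g$ either $T(t,g)\sim A(g)t^{\rho(g)}$ with $A(g)\ne0$ and $\rho(g)\in\mathbb Q$, or $T(t,g)=0$ for small $t$. In the second case put $\rho(g)=\infty$ and $A(g)=0$.

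**Theorem 2.** *For almost every $g$, as $(t,\tilde g)\to(0^+,g)$,*

$$t^{-\rho(g)}T(t,\tilde g)\to A(g)\ \text{ if }\rho(g)<\infty,\qquad T(t,\tilde g)=0\text{ eventually if }\rho(g)=\infty.\tag{7}$$

*Consequently $T_n:=T(n^{-1/2},G_n)$ satisfies $\Pr[T_n\ne0]\to\Pr[\rho(G)<\infty]$, and for every real $r$,*

$$n^{r/2}\,T_n\ \Rightarrow\ Y_r:=\begin{cases}\operatorname{sign}(A(G))\cdot\infty&\rho(G)<r,\\ A(G)&\rho(G)=r,\\ 0&\rho(G)>r.\end{cases}\tag{8}$$

*Proof.* For rational $t_0,r,a,b$, consider the sentences

$$\text{“}a<t^{-r}T(t,g)<b\text{ for all }t\in(0,t_0)\text{”},\qquad\text{“}T(t,g)=0\text{ for all }t\in(0,t_0)\text{”}.$$

There are countably many of them. By theorem 1, for almost every $g$, each one that holds at $g$ holds on a neighborhood of $g$. This proves (7). It also shows that $\rho$ is locally constant and $A$ is continuous at such $g$.

The remaining claims follow from (6), (7) and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, theorem 1.11.1). If $T_n$ is not known to be measurable, they hold with outer probabilities. □

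Since $f_n=f+n^{-1/2}G_n$, theorem 2 applies to anything defined by a formula from $f_n$. Examples are the error in the optimal value and the distance between the sample and true solution sets. With vector-valued $F$ it covers programs with expectation constraints, as well as minimax, bilevel and equilibrium problems. For instance, the probability that a sampled constraint system is feasible always converges.

We now specialize to the optimality gap. Let $R(t,g)$ and $\underline R(t,g)$ be the largest and smallest values of $f-z^*$ among the minimizers of $f+tg$ on $K$. Both are given by formulas, and at $(n^{-1/2},G_n)$ they enclose $f(x_n)-z^*$. Put $V(t,g):=\min_K(f+tg)-z^*$.

For fixed $g$, the function $V$ is differentiable at all small $t$. If $x$ is a minimizer at such a $t$, then the affine function $s\mapsto f(x)+sg(x)-z^*$ lies above $V$ and touches it at $t$. So $g(x)=\partial_tV$, and

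$$R=\underline R=V-t\,\partial_tV\qquad\text{for small }t.\tag{9}$$

Thus $R$ and $\underline R$ have the same $\rho$ and $A$, and (8) holds with $f(x_n)-z^*$ in place of $T_n$. From now on $\rho$, $A$ and $Y_r$ refer to $R$. The next lemma is proved in the appendix.

**Lemma 3.** *The exponent $\rho(G)$ lies almost surely in a finite set.*

**Theorem 4.** *There are an integer $J\ge0$, thresholds $0=\delta_0<\delta_1<\dots<\delta_J\le1$ and rationals $2>\alpha_1>\dots>\alpha_J>0$ such that, for $\delta_{j-1}<\delta<\delta_j$,*

$$N(\epsilon,\delta)\sim c(\delta)\,\epsilon^{-\alpha_j}\quad(\epsilon\to0),\qquad0<c(\delta)<\infty.\tag{10}$$

*For $\delta>\delta_J$, the function $N(\cdot,\delta)$ is bounded. The thresholds, exponents and constants do not depend on the choice of sample minimizers.*

*Proof.* Fix $g$. Let $\bar x$ minimize $g$ over the true minimizers, and let $x_t$ minimize $f+tg$. Then

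$$0\le f(x_t)-z^*\le t\,(g(\bar x)-g(x_t)).$$

Every limit point of $x_t$ as $t\to0$ is a true minimizer, so the right side is $o(t)$. Hence $\rho(g)>1$.

Let $\rho_1<\dots<\rho_J$ be the finite values that $\rho(G)$ takes with positive probability. Put $\alpha_j:=2/\rho_j$ and $\delta_j:=\Pr[\rho(G)\le\rho_j]$. The function $\Gamma_j(y):=\Pr[Y_{\rho_j}\ge y]$ tends to $\delta_j$ as $y\to0^+$ and to $\delta_{j-1}$ as $y\to\infty$.

Since $R(t,sg)=R(st,g)$, we have $\rho(sg)=\rho(g)$ and $A(sg)=s^{\rho(g)}A(g)$ for $s>0$. This has two consequences.

First, for $y>0$ the set $\{\rho=\rho_j,\ A=y\}$ has empty interior. It is described by a sentence, so it is null by theorem 1. Thus $\Gamma_j$ is continuous.

Second, choose $g$ satisfying (7) with $\rho(g)=\rho_j$. Given $0<a<b$, some multiple of a small neighborhood of $g$ lies in $\{\rho=\rho_j,\ a<A<b\}$. Thus $\Gamma_j$ is strictly decreasing.

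Let $y$ solve $\Gamma_j(y)=\delta$, and let $0<\eta<y$. By (8), for all large $n$,

$$\Pr[f(x_n)-z^*\ge(y+\eta)n^{-1/\alpha_j}]<\delta<\Pr[f(x_n)-z^*\ge(y-\eta)n^{-1/\alpha_j}].$$

So for small $\epsilon$,

$$\big\lfloor((y-\eta)/\epsilon)^{\alpha_j}\big\rfloor<N(\epsilon,\delta)\le\big\lceil((y+\eta)/\epsilon)^{\alpha_j}\big\rceil.$$

This proves (10) with $c(\delta)=\Gamma_j^{-1}(\delta)^{\alpha_j}$. Finally $\Pr[f(x_n)>z^*]\to\delta_J$ by theorem 2, which gives the claim for $\delta>\delta_J$. □

By (5), there is no further restriction on the list of exponents. In particular, no individual analytic program has the worst-case exponent 2, although exponents arbitrarily close to 2 occur.

## 3 Exponents and Bounds

In this section the true minimizer $x^*$ is unique, and we normalize $z^*=0$. Constants $C$ may depend on the program. Define

$$v(\epsilon):=\max\{\operatorname{Var}[F(x,\omega)-F(x^*,\omega)]:\ x\in K,\ f(x)\le\epsilon\}.$$

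This function is definable and tends to zero with $\epsilon$. So $v(\epsilon)\sim b\,\epsilon^\theta$ with $b>0$ and rational $\theta>0$, unless $v$ vanishes near zero. In that case we put $\theta=\infty$.

For $\theta\le1$, a bound $v(\epsilon)=O(\epsilon^\theta)$ is the Bernstein condition of learning theory, which gives upper bounds with exponent $2-\theta$ (Bartlett and Mendelson, 2006). We show that this exponent is exact and find the constant. The first step is a calculation in one variable. Let

$$\mu_g(\epsilon):=\max\{g(x^*)-g(x):\ x\in K,\ f(x)\le\epsilon\}.$$

**Lemma 5.** *Suppose $\mu_g(\epsilon)=(M+o(1))\epsilon^\gamma$, where $M\ge0$ and $0<\gamma<1$. Put $r=1/(1-\gamma)$. If $0\le\eta_t\to0$ and $x_t\in K$ satisfies*

$$(1-\eta_t)f(x_t)+tg(x_t)\le\min_K\,[(1+\eta_t)f+tg]+2\eta_tt^r,\tag{11}$$

*then $t^{-r}f(x_t)\to(\gamma M)^r$ as $t\to0$.*

*Proof.* Put $u_t=t^{-r}f(x_t)$. Bound the minimum in (11) using a point that attains $\mu_g(t^ru)$. Since $1+r\gamma=r$, we get for every $u\ge0$

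$$(1-\eta_t)u_t-t^{-r\gamma}\mu_g(t^ru_t)\le(1+\eta_t)u-t^{-r\gamma}\mu_g(t^ru)+2\eta_t.$$

Because $\mu_g$ is bounded, $\mu_g(\epsilon)\le C\epsilon^\gamma$ for all $\epsilon$. Taking $u=0$ shows that $u_t$ is bounded. Every limit point of $u_t$ therefore minimizes $u-Mu^\gamma$ over $u\ge0$, and the only minimizer is $(\gamma M)^r$. □

**Theorem 6.** *If $\theta\ge2$, then $J=0$. If $\theta<2$, then $\alpha_1=2-\theta$, $\delta_1\ge1/2$, and*

$$c(\delta)\sim2\lambda\log\delta^{-1}\quad(\delta\to0),\qquad\lambda:=b\theta^2/4.\tag{12}$$

*Proof.* Apply corollary 11 of the appendix to the functional $g\mapsto g(x^*)-g(x)$. It gives $\mu_g(\epsilon)\le C\|g\|\sqrt{v(\epsilon)}$ for small $\epsilon$. Also, any minimizer $x$ of $f+tg$ satisfies

$$f(x)\le t\,\mu_g(f(x)).\tag{13}$$

If $\theta\ge2$, these inequalities force $f(x)=0$ for small $t$, so $J=0$.

Suppose $\theta<2$, and put $\gamma=\theta/2$ and $r=1/(1-\gamma)$. Enlarging $C$, we have

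$$\mu_g(\epsilon)\le C\|g\|\,\epsilon^\gamma\qquad\text{for all }\epsilon\ge0.\tag{14}$$

By (D4), the limit $M(g):=\lim_{\epsilon\to0}\epsilon^{-\gamma}\mu_g(\epsilon)$ exists. It is sublinear in $g$ and at most $C\|g\|$, so it is continuous. Lemma 5 with $\eta_t=0$ shows that $\rho\ge r$ and $Y_r=(\gamma M(G))^r$.

The variable $\epsilon^{-\gamma}\mu_G(\epsilon)$ is the supremum of a centered Gaussian process whose largest variance tends to $b$. Its mean tends to $\mathbb EM(G)$ by (14). Bound its tail from below by that of one coordinate, and from above by Gaussian concentration. In the limit, for $s>0$,

$$\Pr[M(G)\ge s]\ge\Phi(-s/\sqrt b),\qquad\Pr[M(G)>\mathbb EM(G)+s]\le e^{-s^2/2b}.$$

The first inequality gives $\Pr[M(G)>0]\ge1/2$. Hence $\alpha_1=2/r=2-\theta$ and $\delta_1\ge1/2$. The two together show that the upper $\delta$-quantile $s_\delta$ of $M(G)$ satisfies $s_\delta^2\sim2b\log\delta^{-1}$. Since $c(\delta)=\gamma^2s_\delta^2$, this proves (12). □

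Thus the approximation

$$N(\epsilon,\delta)\approx\frac{2\lambda\log\delta^{-1}}{\epsilon^{2-\theta}}$$

holds whenever $\theta<2$. At a nondegenerate interior optimum with a random gradient, Taylor expansion gives $\theta=1$ and recovers (4), with the same $\lambda$.

The next result gives a bound for all sample sizes and shows that the exponent belongs to the problem rather than to the method. The lower bound is a standard two-point argument. For local minimax results with linear costs, see Yang and Yuan (2026).

**Corollary 7.** *Let $\theta<2$, and let $\mathsf P$ be the law of $\omega$.*

*(i) If $F$ is uniformly bounded on $U$, then $N(\epsilon,\delta)\le\lceil C\epsilon^{-\alpha_1}\log(2/\delta)\rceil$ for all $\epsilon>0$ and $\delta\in(0,1)$.*

*(ii) For each small $\epsilon$ there is a law $\mathsf P_\epsilon$ with $d\mathsf P_\epsilon/d\mathsf P=1+O(\epsilon^{\alpha_1/2})$ and the following property. Any method that returns an $\epsilon$-optimal point with probability at least $1-\delta$ under both laws needs $n\ge C^{-1}\epsilon^{-\alpha_1}\log(1/(4\delta))$.*

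*Proof.* By (13) and (14), $f(x_n)^{1-\gamma}\le C\|f_n-f\|$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr[\|f_n-f\|\ge s]\le2e^{-ns^2/C}$. This proves (i).

For (ii), consider the elements $g=\mathbb E[h(\omega)(F-f)]$ with $h$ bounded and centered. They are dense in $H$, since a vector orthogonal to all of them is almost surely orthogonal to $F-f$. So one of them has $M(g)>0$.

Put $t=B\epsilon^{1-\gamma}$ and $d\mathsf P_\epsilon=(1+th)\,d\mathsf P$. The objective under $\mathsf P_\epsilon$ is $f+tg$. At any point with $f\le\epsilon$, it exceeds its minimum by at least

$$t\mu_g(2\epsilon)-t\mu_g(\epsilon)-2\epsilon=\big(BM(g)(2^\gamma-1)-2+o(1)\big)\epsilon.$$

For large fixed $B$, no point is $\epsilon$-optimal under both laws. The method therefore gives a test with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009) gives $2\delta\ge\frac12e^{-n\,\mathrm{KL}(\mathsf P_\epsilon\|\mathsf P)}$, and the divergence is at most $t^2\mathbb Eh^2$. □

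Convexity leaves only a discrete set of exponents at an interior optimum.

**Corollary 8.** *Suppose $x^*$ is interior to $K$ and every $F(\cdot,\omega)$ is convex on a fixed ball around $x^*$. Then either $J=0$, or $J=1$, $\delta_1=1$ and*

$$\alpha_1\in\{1,\ \tfrac32,\ \tfrac53,\ \tfrac74,\ \dots\}.$$

*Proof.* Take $x^*=0$. The convex analytic function $f$ vanishes to finite order on every line through $0$. For such a function, Schulz (1991) gives linear coordinates and even integers $m_i$ with $f(x)\asymp\sum_ix_i^{m_i}$ near $0$.

The remainder $D(x,\omega):=F(x,\omega)-F(0,\omega)-F'(0,\omega)x$ is nonnegative and has mean $f(x)$. Hence $\mathbb E|D-\mathbb ED|\le2f(x)$. By corollary 11, its standard deviation is $O(f(x))$.

If $F'(0,\omega)$ is deterministic, it follows that $\theta\ge2$. Otherwise choose $i$ with $m_i$ largest subject to $\operatorname{Var}\partial_iF(0,\omega)>0$. Then $v(\epsilon)\asymp\epsilon^{2/m_i}$, so $\alpha_1=2-2/m_i$. Moving along the $i$th axis shows that $M(G)\ge C^{-1}|\partial_iG(0)|$. This is almost surely positive, so $\delta_1=1$. □

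## 4 Two-Stage Example

Recourse costs under a continuous distribution are not analytic. Armbruster (2007) points out that their expectations can still be regular. For convex costs, this is enough to determine all exponents that are at least 1.

In this section we replace the standing assumption by the following one. The set $K$ is compact and convex. Each $F(\cdot,\omega)$ is convex and $L$-Lipschitz on a fixed convex neighborhood of $K$. The restriction of $f$ to $K$ is definable and has a unique minimizer $x^*$, with $z^*=0$.

Subdifferentials commute with expectation (Shapiro et al., 2009, chapter 7). So there is a measurable subgradient $s(\omega)\in\partial F(x^*,\omega)$ with $\langle\mathbb Es,x-x^*\rangle\ge0$ on $K$. The *linearized program* has cost

$$f(x)+\langle s(\omega)-\mathbb Es,\ x-x^*\rangle.$$

Passing to the graph of $f$ shows that theorems 4 and 6 apply to it. Let $\delta_j$, $\alpha_j$ and $c$ be its thresholds, exponents and constant. Let $\delta^*$ be the largest $\delta_j$ with $\alpha_j\ge1$, or $0$ if there is none.

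**Theorem 9.** *The original program satisfies (10) for every $j$ with $\alpha_j\ge1$. For $\delta>\delta^*$, it has $N(\epsilon,\delta)=o(\epsilon^{-1})$.*

*Proof.* By (D4), $\|x-x^*\|\le Cf(x)^\kappa$ on $K$ for some rational $\kappa\in(0,1)$. Put

$$D(x,\omega):=F(x,\omega)-F(x^*,\omega)-\langle s(\omega),x-x^*\rangle.$$

Then $0\le D\le Cf(x)^\kappa$ and $\mathbb ED\le f(x)$, so $\operatorname{Var}D\le Cf(x)^{1+\kappa}$.

Let $e_n(x)$ be the sample mean of $D-\mathbb ED$. Apply Bernstein's inequality on an $n^{-2}$-net of $K$. With probability tending to one, at all net points,

$$|e_n|\le C\sqrt{\frac{f^{1+\kappa}\log n}n}+C\,\frac{f^\kappa\log n}n\le C\sqrt{n^{-\kappa}\log n}\,\Big(f+\frac1n\Big).$$

Both $e_n$ and $f$ are Lipschitz, uniformly in $n$. So on this event, for large $n$, we have $|e_n|\le n^{-\kappa/3}(f+1/n)$ throughout $K$.

Up to a constant, $f_n=f+tG_n+e_n$, where $t=n^{-1/2}$ and $G_n$ is the process (6) of the linearized program. Hence $x_n$ satisfies (11) with $g=G_n$, $\eta_t=t^{2\kappa/3}$ and $r=2$. Let $R^+(t,g)$ and $R^-(t,g)$ be the largest and smallest values of $f$ among the points that satisfy this inequality. Both are given by formulas.

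Fix $g$. By (D4), $\mu_g(\epsilon)=(M+o(1))\epsilon^\gamma$, either with $0<\gamma\le1/2$ and $M>0$, or with $\gamma=1/2$ and $M=0$. Lemma 5 applies in both cases, because $t^2\le t^{1/(1-\gamma)}$. In the first case $R^+\sim R^-\sim R$. In the second, all three are $o(t^2)$.

Theorem 2 now gives $n^{r/2}f(x_n)\Rightarrow Y_r$ for every $r\le2$, with $Y_r$ the limit for the linearized program. The proof of theorem 4 yields (10). If $\delta>\delta^*=\Pr[Y_2>0]$, then for each $\eta>0$ we have $\Pr[f(x_n)\ge\eta/n]<\delta$ for all large $n$. This is the last claim. □

Theorem 9 covers two-stage linear programs with a unique optimum, a bounded first stage, fixed matrices, and complete, dual feasible recourse, when the random costs and right-hand sides have a density that is polynomial on each of finitely many polytopes and zero elsewhere. Indeed, $f$ is then a sum of integrals of polynomials over polytopes whose right-hand sides are affine in $x$, so it is piecewise polynomial.

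For instance, a supplier buys $x\in[0,1]$ units at price $1+\xi$ and sells at price $1$ in $m$ markets. The demands $d_i$ are independent and uniform on $[0,1]$, and $\xi$ is bounded with mean $0$ and variance $\sigma^2>0$. Then

$$F(x,\omega)=\xi x+(x-d_1-\dots-d_m)^+,\qquad f(x)=\frac{x^{m+1}}{(m+1)!}.$$

The linearized cost is $f(x)+\xi x$. Here $\gamma=1/(m+1)$ and $b=\sigma^2((m+1)!)^{2\gamma}$, and $M(G)$ is distributed as $\sqrt b\,Z^+$ with $Z$ standard normal. For $\delta<1/2$ we obtain

$$N(\epsilon,\delta)\sim\frac{b\,[\Phi^{-1}(\delta)]^2}{(m+1)^2}\ \epsilon^{-2m/(m+1)}.$$

One, two and three markets give the exponents $1$, $4/3$ and $3/2$.

## 5 Conclusion

The law $N\sim c\,\epsilon^{-1}$ for nondegenerate programs and the finite convergence of polyhedral programs (Shapiro and Homem-de-Mello, 2000) are two cases of one classification. Apart from finitely many confidence levels, the sample complexity of an analytic program is bounded or is asymptotic to a pure power. The exponent is rational, is less than 2, and may change with the confidence level. At a unique optimum, its value for small $\delta$ is read from the function $v$.

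Analyticity cannot be weakened to smoothness. Take $F(x,\omega)=e^{-1/|x|}-\omega x$ on $[-\frac12,\frac12]$ with normal $\omega$. The equation $f'(x_n)=\bar\omega$ gives $f(x_n)=|\bar\omega|x_n^2$, and hence $N\asymp\epsilon^{-2}\log^{-4}\epsilon^{-1}$.

Several questions remain. We have not treated the thresholds $\delta=\delta_j$. We have no formula as simple as $2-\theta$ for the later exponents or for programs with several minimizers. For a general statistic in theorem 2, we have shown only that the exponents are rational, not that there are finitely many. Finally, theorem 9 does not classify nonsmooth programs whose complexity is $o(\epsilon^{-1})$.

## Appendix: Proofs of Theorem 1 and Lemma 3

We show that, near almost every $g$, each formula is equivalent to one with existential quantifiers only. The induction in theorem 17 follows the pattern of Gabrielov's theorem of the complement (Gabrielov, 1968), as presented by Bierstone and Milman (1988). Here it must be uniform over a neighborhood in an infinite-dimensional space, and the first lemma makes this possible. Factoring a random analytic function through a finitely generated ideal is an idea from Watanabe (2009). Almost sure transversality for Gaussian fields is used by Lerario and Stecconi (2019).

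**Lemma 10.** *Let $B(x):H\to\mathbb R^p$ be bounded linear maps depending analytically on $x$ near $x_0\in\mathbb R^k$. Near $x_0$ there is a factorization $B(x)=P(x)a(x)$, where $P$ is an analytic $p\times q$ matrix, and $a(x):H\to\mathbb R^q$ is analytic in $x$ and surjective for every $x$.*

*Proof.* Take $x_0=0$. The ring $\mathcal O$ of convergent power series is Noetherian. So the submodule of $\mathcal O^p$ generated by all the germs $Bg$ is generated by $Bg_1,\dots,Bg_q$ for some orthonormal $g_1,\dots,g_q$.

Let $\mathcal O_m$ be the Hilbert space of series $\sum c_\beta x^\beta$ with $\sum c_\beta^2m^{-2|\beta|}<\infty$. Then $\mathcal O=\bigcup_m\mathcal O_m$. The space

$$W_m:=\Big\{(g,c)\in H\times\mathcal O_m^q:\ Bg=\sum_ic_i\,Bg_i\Big\}$$

is closed, since each Taylor coefficient gives a continuous linear equation.

The ranges of the projections $W_m\to H$ cover $H$. By Baire's theorem and the open mapping theorem, one of these projections is onto. As $W_m$ is a Hilbert space, it has a bounded linear right inverse $g\mapsto(g,c^g)$.

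Let $\Pi$ be the orthogonal projection onto the span of the $g_i$, and set

$$a(x)g:=(\langle g,g_i\rangle)_{i\le q}+c^{\,g-\Pi g}(x),\qquad P(x):=(B(x)g_1,\dots,B(x)g_q).$$

The Taylor coefficients of $a$ have norm $O(m^{|\beta|})$, so $a$ is analytic near $0$, and $B=Pa$ there. Finally, $a(x)g_i$ is the $i$th unit vector. □

**Corollary 11.** *If $p=1$, then $\|B(x)\|\le C\,\mathbb E|B(x)(F-f)|$ for $x$ near $x_0$.*

*Proof.* For a unit row vector $w$, the functional $wa(x)$ on $H$ is nonzero. So $\mathbb E|wa(x)(F-f)|>0$. By continuity and compactness, this is bounded below uniformly in $w$ and in $x$ near $x_0$. Hence $\mathbb E|B(x)(F-f)|\ge C^{-1}\|P(x)\|$, while $\|B(x)\|\le C\|P(x)\|$. □

Let $I=[-1,1]$. Subscripts denote fibers, as in $S_g=\{y:(g,y)\in S\}$.

**Definition 12.** *A family of bounded linear maps $B(x):H\to\mathbb R^p$, $x\in I^k$, is* piecewise analytic *if $I^k$ has a finite definable partition such that, on each part, $B$ agrees with a map analytic near the closure of that part. A set is* elementary *if it has the form*

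$$\{(g,x)\in H\times I^k:\ (x,B(x)g)\in X\}$$

*with $B$ piecewise analytic and $X$ definable. A subset of $H\times I^k$ is* existential *if it is the projection of an elementary subset of some $H\times I^{k+l}$.*

Stacking the maps $B$ shows that elementary sets form a Boolean algebra. Existential sets are closed under finite unions, finite intersections, projections, and adding or permuting real variables. Over any finite-dimensional affine subspace of $H$, they are definable.

Substitute $u/(1-u^2)$, with $u\in(-1,1)$, for each real variable of a formula. Since $K$ is compact, both kinds of basic condition become elementary sets.

**Basic sets.** Given an elementary set, cover the closure of each part by finitely many small boxes on which lemma 10 applies, and then use (D3). This writes the set as a finite union of *basic sets*

$$E=\Psi^{-1}(X),\qquad\Psi(g,x):=(x,a(x)g),\quad(g,x)\in H\times O.$$

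Here $O$ is an open box, $a$ is analytic and surjective near $\bar O$, and $X$ is a definable analytic manifold whose $x$-coordinates lie in a compact subset of $O\cap I^k$.

The map $\Psi$ is a submersion. So $E$ is a submanifold with the same finite codimension as $X$, and $\bar E=\Psi^{-1}(\bar X)$. It follows that closures of elementary sets are elementary. Since $I^l$ is compact, closures of existential sets are existential. Existential sets are also countable unions of closed sets, and hence Borel.

**Slices.** Let $H_m$ be the span of $e_1,\dots,e_m$, and call its translates *slices*. If $H$ is finite-dimensional, take $m=\dim H$. By (6) and Fubini's theorem, a Borel set that is Lebesgue null in every slice is null.

Given finitely many basic sets, compactness lets us choose $m$ so large that $a(x)$ maps $H_m$ onto $\mathbb R^q$ for all $x\in\bar O$. We always do so. Then $\Psi$ remains a submersion over each slice. In particular, for these sets and their projections, taking the closure commutes with restriction to a slice.

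**Lemma 13.** *An existential subset of $H$ has null boundary. If a basic set in $H\times I^k$ has codimension greater than $k$, then its projection to $H$ has null closure.*

*Proof.* It suffices to consider the projection $S$ of one basic set $E=\Psi^{-1}(X)$. Fix a slice. There $\bar S\setminus S$ is Lebesgue null, by (D2).

By Sard's theorem, for almost every $g$ in the slice, the map $x\mapsto\Psi(g,x)$ is transverse to $X$. If such a $g$ lies in $S$, the implicit function theorem shows that the intersection persists for all nearby elements of $H$. So $g$ is interior to $S$. The boundary of $S$ is therefore null in every slice.

If the codimension exceeds $k$, then over each slice $E$ has dimension less than $m$. So do $S$ and its closure. □

**Lemma 14.** *Let $S\subseteq H\times I^k$ be existential, with $k\ge1$. There are existential sets $S^0,\dots,S^k$ such that:*

- *$S_g=\bigcup_iS^i_g$ for all $g$ outside a closed null set;*
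- *every $S^0_g$ is open in $\mathbb R^k$;*
- *for $i\ge1$, every $S^i_g$ meets each line parallel to the $i$th axis in a finite set.*

*Proof.* We may assume that $S$ is the projection of a basic set $E\subseteq H\times I^{k+l}$. Write $x=(y,u)$, and let $y_{-i}$ be $y$ without its $i$th coordinate. We use downward induction on the codimension of $E$. If it exceeds $k+l$, lemma 13 lets us take all $S^i$ empty.

For $p=(g,x)\in E$, let

$$L_p:=\{\dot x:\ (\dot x,(a'(x)\dot x)g)\in T_{\Psi(p)}X\}.$$

This is the space of tangent vectors to $E$ that keep $g$ fixed. The *type* of $p$ is the list of the dimensions of $L_p$ and of its images under the projections to $y$ and to each $y_{-i}$. The type is a definable function of $(x,a(x)g,a'(x)g)$. So the points of a given type form an elementary set, and its interior $M$ relative to $E$ is also elementary.

The type is determined by the ranks of finitely many matrices that locally depend continuously on $p$. It is therefore locally constant on a dense open subset of $E$. So the part of $E$ outside all the sets $M$ is elementary and nowhere dense in $E$. Its basic pieces have larger codimension than $E$, because a submanifold of equal codimension would be open in $E$. The induction hypothesis handles these pieces.

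Now fix $M$ and $g$. The constant rank theorem, applied over the slice through $g$, shows that $M_g$ is a manifold with tangent spaces $L_p$. If $L_p$ projects onto $\mathbb R^k$, the projection of $M_g$ is open, and we put the projection of $M$ in $S^0$.

Otherwise the image of $L_p$ omits some coordinate vector, say the $i$th. Then the maps $y$ and $y_{-i}$ have the same rank on $L_p$. This depends only on the type, so it holds throughout $M$. By the constant rank theorem, $y_i$ is locally constant on each fiber of $y_{-i}$ in $M_g$. It takes countably many values on such a fiber, and so finitely many by (D1). We put the projection of $M$ in $S^i$. □

**Lemma 15.** *For each existential $S\subseteq H\times I^k$ there is an existential $Y\subseteq H\times I^k$ such that $\partial(S_g)\subseteq Y_g$ for every $g$, and $Y_g$ is Lebesgue null for almost every $g$.*

*Proof.* Again let $S$ be the projection of $\Psi^{-1}(X)$, with $x=(y,u)$. Take a Whitney stratification of $\bar X$ as in (D3). Let $Y$ be the set of $(g,y)$ for which $u\mapsto\Psi(g,y,u)$ fails to be transverse to some stratum. This set is existential. By Sard's theorem it is Lebesgue null over every slice, so $Y_g$ is null for almost every $g$.

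Fix $g$ and $y_0\notin Y_g$. The set $\Sigma:=\{x\in O:\Psi(g,x)\in\bar X\}$ is compact. By Whitney's condition (a), the points of $\Sigma$ where transversality fails form a closed set. So some ball around $y_0$ misses $Y_g$.

Over this ball, the preimages of the strata form a Whitney stratification of $\Sigma$. The projection to $y$ is proper and is a submersion on each stratum. Thom's first isotopy lemma (Goresky and MacPherson, 1988, part I, chapter 1) says that such a map is a locally trivial fibration preserving strata. Hence $S_g$ contains the ball or is disjoint from it, and $y_0\notin\partial(S_g)$. □

**Definition 16.** *A set $S\subseteq H\times I^k$ is* tame *if almost every $g$ has a neighborhood over which $S$ agrees with an existential set.*

Tame sets are closed under the operations listed for existential sets. Tameness is also local: if almost every $g$ has a neighborhood over which $S$ agrees with a tame set, then $S$ is tame. This is because $H$ is separable, so countably many of the neighborhoods suffice. For the same reason, lemma 13 shows that a tame subset of $H$ has null boundary.

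**Theorem 17.** *The complement of a tame set is tame.*

*Proof.* By locality we may assume that $S\subseteq H\times I^k$ is existential. We use induction on $k$. For $k=0$, lemma 13 shows that near almost every $g$, the set $S$ is empty or is everything. Let $k\ge1$, and write points as $(w,z)$ with $w\in H\times I^{k-1}$ and $z\in I$.

*Step 1.* Suppose $D$ is existential and $\partial(S_w)\subseteq D_w$ for all $w$. We claim that for each integer $\ell$, the set

$$\{(w,z)\notin S:\ \#D_w\le\ell\}\tag{15}$$

is tame.

The sets $\{w:\#D_w\ge j\}$ are existential. So $\{w:\#D_w=j\}$ is tame by induction. For such $w$, the set $D_w$ divides the line into $2j+1$ pieces, namely $j$ points and $j+1$ open intervals. Each piece lies in $S_w$ or is disjoint from it.

Let $Q_{ji}$ be the set of $(w,z)$ such that $\#D_w=j$ and $z$ lies in the $i$th piece. It is tame, because the points $z_1<\dots<z_j$ of $D_w$ can be named by existential quantifiers. If $\pi$ is the projection to $w$, then the set (15) equals

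$$\bigcup_{j\le\ell}\ \bigcup_i\ \{(w,z)\in Q_{ji}:\ w\notin\pi(Q_{ji}\cap S)\}.$$

This is tame by induction.

*Step 2.* Suppose every $S_w$ is finite. For each $\ell$, the set

$$\{g:\ \#S_{(g,y)}>\ell\text{ for some }y\}$$

is existential. By (D1), each $g$ lies outside one of these sets. By lemma 13, almost every $g$ lies outside all their boundaries. So near almost every $g$, the numbers $\#S_w$ are bounded. Step 1 with $D=S$, together with locality, shows that the complement of $S$ is tame. The same holds if the fibers are finite in another coordinate direction.

*Step 3.* Let $S$ be any existential set, and take $S^0,\dots,S^k$ from lemma 14. Consider a point $g$ at which $S_g$ has empty interior. Unless $g$ lies in a null set, $S^0_g$ is empty, and lemma 13 shows that $S^0$ is empty over a neighborhood of $g$. Near such a $g$, the complement of $S$ is the intersection of the complements of $S^1,\dots,S^k$. This intersection is tame by step 2.

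*Step 4.* Take $Y$ from lemma 15, so that $\partial(S_w)\subseteq Y_w$ for all $w$. The set $S^{[\ell]}:=\{(w,z)\in S:\#Y_w>\ell\}$ is existential. For every $\ell$, the complement of $S$ is

$$\{(w,z)\notin S:\ \#Y_w\le\ell\}\ \cup\ \{(w,z)\notin S^{[\ell]}:\ \#Y_w>\ell\}.$$

The first set is tame by step 1.

For almost every $g$, the set $Y_g$ is Lebesgue null. By (D1), its finite fibers in the $z$ direction have size at most some $\ell=\ell(g)$, and its infinite fibers contain intervals. By Fubini's theorem, $S^{[\ell]}_g$ is then null, so it has empty interior.

Apply step 3 to each of the countably many sets $S^{[\ell]}$. It shows that near almost every $g$, with $\ell=\ell(g)$, the second set agrees with a tame set. Locality completes the proof. □

*Proof of theorem 1.* The basic conditions of a formula define elementary sets. Tame sets are closed under unions, intersections, projections and, by theorem 17, complements. So every formula defines a tame set. In particular, a sentence defines a tame subset of $H$, and its boundary is null. □

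For lemma 3 we need one more fact.

**Lemma 18.** *Let $D$ be an existential set of triples $(g,t,r)\in H\times(0,1]\times I$, with finitely many $r$ for each $(g,t)$. Then only finitely many $r$ satisfy $\Pr[(G,0,r)\in\bar D]>0$.*

*Proof.* The set $S:=\{(g,r):(g,0,r)\in\bar D\}$ is existential. Write it as a finite union of projections of basic sets $\Psi^{-1}(X)$. By (D3), we may assume that on each $X$ the coordinate $r$ is constant or a submersion. Over any slice, $D$ has dimension at most $m+1$, so $S$ has dimension at most $m$ by (D2).

Suppose that $r_0$ is not one of the finitely many constant values, and that $\Pr[(G,r_0)\in S]>0$. Then for some $X$ and some slice, the manifold $\Psi^{-1}(X\cap\{r=r_0\})$ projects to a set of positive measure in the slice. By Sard's theorem, this projection is a submersion at some point.

Since $r$ is a submersion on $\Psi^{-1}(X)$ over the slice, the map to $(g,r)$ is a submersion at that point too. So $S$ has dimension $m+1$ over the slice, a contradiction. □

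*Proof of lemma 3.* Partition $K$ into finitely many definable analytic manifolds. Let $\mathcal C(t,g)$ be the set of critical values of $f+tg-z^*$ on these manifolds. It is finite by Sard's theorem and (D1), and it contains $V(t,g)$.

Let $D$ be the set of $(g,t,r)\in H\times(0,1]\times I$ such that

$$r=\frac{v_2-2v_1}{v_4-2v_2}\qquad\text{for some }v_j\in\mathcal C(jt,g),\ j=1,2,4,\text{ with }v_4\ne2v_2.$$

This set is existential, with three critical points as the quantified variables. It has finitely many $r$ for each $(g,t)$.

Suppose $\rho=\rho(g)$ is finite. By (9), $\partial_t(V/t)=-R/t^2$ for small $t$. Hence

$$\Delta(t):=V(2t,g)-2V(t,g)=-2t\int_t^{2t}\frac{R(s,g)}{s^2}\,ds\ \sim\ -2A(g)\,t^\rho\int_1^2s^{\rho-2}\,ds.$$

So $\Delta(t)/\Delta(2t)\to2^{-\rho}$. This limit lies in $(0,1)$, because $R(t,g)\to0$ forces $\rho>0$. Therefore $(g,0,2^{-\rho(g)})\in\bar D$.

By lemma 18, only finitely many values of $\rho(G)$ have positive probability. Since $\rho(G)$ takes values in the countable set $\mathbb Q\cup\{\infty\}$, these values carry all the probability. □

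## References

B. Armbruster. Sample complexity of smooth stochastic optimization. Manuscript, Stanford University, 2007.

D. Banholzer, J. Fliege, and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. *Math. Program.*, 191:307–345, 2022.

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 135:311–334, 2006.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.*, 37:979–1012, 2009.

A. M. Gabrielov. Projections of semi-analytic sets. *Funct. Anal. Appl.*, 2:282–291, 1968.

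M. Goresky and R. MacPherson. *Stratified Morse Theory*. Springer, 1988.

A. J. King and R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.*, 18:148–162, 1993.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Lerario and M. Stecconi. Differential topology of Gaussian random fields. arXiv:1902.03805, 2019.

H. D. Nguyen, J. Westerhout, and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

G. C. Pflug. Asymptotic stochastic programs. *Math. Oper. Res.*, 20:769–789, 1995.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

P. Radchenko. Mixed-rates asymptotics. *Ann. Statist.*, 36:287–309, 2008.

H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, 40:1267–1275, 1991.

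A. Shapiro. Asymptotic properties of statistical estimators in stochastic programming. *Ann. Statist.*, 17:841–858, 1989.

A. Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, 30:169–186, 1991.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.*, 11:70–86, 2000.

A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, pages 111–144. Springer, 2005.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

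S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. *J. Phys. Conf. Ser.*, 233:012014, 2010.

H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
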